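# A Short Convergence Proof for Training Topic Models with Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

SpikeLDA is an online spiking neural network algorithm of Xiao, Chen and Zhu for training latent Dirichlet allocation. Their main theorem says that its stochastic update rule and its mean-limit differential equation converge, and that the stable limits are the local maxima of the posterior. The original argument has two phases, each computed separately for two families of synapses. We replace these computations by one identity and one Lyapunov inequality. A single trapping argument then gives convergence and stability for both the equation and the rule. We also show that the literal statement needs two corrections: weights must be allowed to tend to $-\infty$, and the Robbins–Monro condition alone does not make the rule converge. The claim about the differential equation is proved in full. The stochastic claim is proved in full for step sizes at most $1/t$. For every Robbins–Monro schedule, runs with bounded increments converge to a connected set of rest points.

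## 1 Introduction

Latent Dirichlet allocation (LDA) describes each document of a corpus as a mixture of topics (Blei, Ng and Jordan 2003). Its usual online training methods normalize over many parameters at once. This is costly on neuromorphic hardware, where a synapse sees only its own weight and the two neurons it connects.

Xiao, Chen and Zhu (2018) avoid normalization with the SpikeLDA algorithm, which extends a rule of Nessler et al. (2013) for mixture models. Their main theorem states that the update rule and its mean-limit ordinary differential equation (ML-ODE) both *solve* the maximum-a-posteriori (MAP) problem of LDA. This means that all trajectories converge and that the stable convergence points are the local maxima.

The only proof we know is the original one. It first shows that the weights approach the normalization manifold, and then that the objective increases on that manifold. However, a trajectory that starts off the manifold never reaches it, so the second phase does not apply directly. Convergence to a single point and the description of the stable points are not derived. The stochastic claim is referred to Kushner and Yin (2003), whose theory, without a projection step, asks for bounded weights.

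In this paper, we merge the two phases. We evaluate the objective at the normalized parameters and subtract a multiple of the squared constraint violation. A short computation, the same for all synapses, shows that this function increases on and off the manifold. We then treat trajectories of the ML-ODE and runs of the algorithm together, as paths that satisfy the equation up to a small error. Apart from basic martingale facts, the proof of the theorem quotes only the Łojasiewicz inequality.

We also give two counterexamples, which explain where our statement differs from the original. The proof of the theorem does not use them. All proofs are in the appendix.

## 2 Preliminary of SpikeLDA

### 2.1 The learning problem

There are $V$ words $w$, $D$ documents $d$ of lengths $N_d>0$, and $K$ topics $z$. Tokens have a distribution $\pi(w,d)$ under which every word and every document occurs. The Gamma$(\lambda_z-1,1)$ prior of SpikeLDA requires $\lambda_z>1$, and $\kappa=\sum_z(\lambda_z-1)$.

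We describe the synaptic weights $\mathbf M=(\mathbf M^\alpha,\mathbf M^\beta)$ by $x=(\phi,\theta)$, where
$$\phi_{zw}=\exp M^\alpha_{zw},\qquad \theta_{dz}=\kappa^{-1}\exp M^\beta_{zd}.$$
A point is *feasible* if every $\phi_{z\cdot}$ and every $\theta_{d\cdot}$ sums to one. Up to an additive constant, the SpikeLDA problem is to maximize
$$F(x)=\sum_{w,d}\pi(w,d)\log\sum_z\phi_{zw}\theta_{dz}+\sum_{d,z}\frac{\pi(d)}{N_d}(\lambda_z-1)\log\theta_{dz}\tag{1}$$
over the feasible points.

Let $\Omega$ be the set of $x\ge0$ for which all entries $\theta_{dz}$, all row sums $\sum_w\phi_{zw}$ and all column sums $\sum_z\phi_{zw}$ are positive. We thus allow $\phi_{zw}=0$, that is, $M^\alpha_{zw}=-\infty$. The set $\Omega$ contains every feasible point at which $F$ is finite, and $F$ is analytic near each of its points.

Let $\Omega_R$ be the subset where those entries and sums are at least $1/R$ and every coordinate is at most $R$. It is compact and convex. Neighborhoods and limits are taken in $\Omega$.

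### 2.2 The update rule and its ML-ODE

A run starts from finite weights. At step $t$, the algorithm draws a fresh token $(w_t,d_t)\sim\pi$, and then a topic $z_t=z$ with probability proportional to $\phi_{zw_t}\theta_{d_tz}$. It updates
$$
\begin{aligned}
M^\alpha_{zw}&\leftarrow M^\alpha_{zw}+\eta_t\,\mathbb I(z=z_t)\big[\mathbb I(w=w_t)e^{-M^\alpha_{zw}}-1\big],\\
M^\beta_{zd}&\leftarrow M^\beta_{zd}+\eta_t\,\mathbb I(d=d_t)\Big[\Big(\mathbb I(z=z_t)+\frac{\lambda_z-1}{N_d}\Big)e^{-M^\beta_{zd}}-\frac1\kappa-\frac1{N_d}\Big].
\end{aligned}\tag{2}
$$
Throughout, the step sizes are deterministic and positive, and they satisfy the Robbins–Monro condition $\sum\eta_t=\infty$, $\sum\eta_t^2<\infty$. The ML-ODE sets $d\mathbf M/ds$ equal to the mean update direction.

**Definition 2.1.** A rest point $x^*$ of the ML-ODE is *stable* if every neighborhood $U$ of $x^*$ contains a neighborhood $U'$ with the following property: from each point of $U'$ with finite weights, the trajectory stays in $U$. It is *stable for the rule* if instead the run started from each such point at step $t_0$ stays in $U$ with probability tending to one as $t_0\to\infty$.

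We use the following classical fact.

**Łojasiewicz inequality** (Łojasiewicz 1965). *If $f$ is real analytic near $u^*\in\mathbb R^n$, there are $\rho\in(0,1)$ and $C$ such that $|f(u)-f(u^*)|^\rho\le C|\nabla f(u)|$ near $u^*$.*

Any larger $\rho$ then works as well. Below, $C$ denotes a constant that may change from line to line.

## 3 The Convergence Analysis

We first write both lines of (2) as one formula and define the Lyapunov function. Then we introduce approximate trajectories and state the theorem.

### 3.1 One formula for all synapses

Group the coordinates $x_i$ into blocks $B$. Each $\phi_{z\cdot}$ is a block with $k_B=1$, and each $\theta_{d\cdot}$ is a block with $k_B=\kappa$. Define the counts
$$\xi_{zw}=\mathbb I(z=z_t,w=w_t),\qquad \xi_{dz}=\mathbb I(d=d_t)\Big(\mathbb I(z=z_t)+\frac{\lambda_z-1}{N_d}\Big),$$
and put $\xi_B=\sum_{i\in B}\xi_i$. For $i\in B$, the rule (2) reads
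$$M_i\leftarrow M_i+\eta_t\hat g_i,\qquad \hat g_i=(\xi_i/x_i-\xi_B)/k_B .$$

Differentiating (1) gives the usual identity of expectation maximization. It holds whether or not $x$ is feasible:
$$\mathbb E[\xi_i\mid x]=x_i\,\partial_iF(x).\tag{3}$$
Hence the ML-ODE is
$$\dot x_i=v_i:=x_ig_i,\qquad g_i=\frac{\partial_iF-m_B}{k_B},\qquad m_B=\sum_{j\in B}x_j\partial_jF,\tag{4}$$
which makes sense on all of $\Omega$. Write $\zeta_B=\sum_{i\in B}x_i-1$ for the constraint violation. Summing (4) over a block gives
$$\sum_{i\in B}v_i=-m_B\zeta_B/k_B.\tag{5}$$

### 3.2 The Lyapunov function

**Definition 3.1.** Let $\bar x_i=x_i/(1+\zeta_B)$ be the normalization of $x$. For $A>0$, put
$$\Psi(x)=F(\bar x)-A|\zeta|^2,\qquad Q=\nabla\Psi\cdot v .$$

**Lemma 3.2.** (Proof in Appendix A.1) *For every $R$ there are $A$ and $C$ such that, on $\Omega_R$,*
$$|v|^2+|\zeta|^2+\sum_ix_i(\partial_i\Psi)^2\le CQ.\tag{6}$$

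We fix such an $A$ for each $R$. By (6), $\Psi$ strictly increases except at rest points, and every rest point is feasible. This lemma replaces both phases of the original argument.

In related work on constrained optimization, smooth penalty functions go back to Fletcher (1970). Xiao, Liu and Toh (2022) use a function of the same shape as $\Psi$. Ablin et al. (2023) use a similar one for flows attracted to a constraint manifold. Our observation is that this device fits SpikeLDA, including at the boundary $\phi_{zw}=0$.

### 3.3 Approximate trajectories

**Definition 3.3.** Fix $R$ and $r\ge0$. A continuous path $x:[s_0,\infty)\to\Omega_R$ with $s_0\ge1$ is a *$\delta$-orbit* if
$$\Big|f(x(b))-f(x(a))-\int_a^b(\nabla f\cdot v)(x(s))\,ds\Big|\le\delta a^{-r}\qquad(s_0\le a\le b)\tag{7}$$
for $f=\Psi$, for $f=|v|^2$, and for each coordinate $f=x_i$.

**Lemma 3.4.** (Proof in Appendix A.2) *Let $r>1$ and $x^*\in\Omega_R$.*

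1. *All rest points in $\Omega_R$ near $x^*$ have $\Psi=\Psi(x^*)$.*
2. *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose a $\delta$-orbit starts within $\delta$ of $x^*$, and $\Psi(x(s))\le\Psi(x^*)+\delta s^{-r}$ whenever $|x(s)-x^*|\le\varepsilon$. Then the orbit stays within $\varepsilon$ of $x^*$.*

A trajectory in $\Omega_R$, started at time $1$, is a $0$-orbit for every $r$. We turn a run into a path by placing $x_t$ at time $\tau_t=1+\sum_{j<t}\eta_j$ and interpolating linearly. Let
$$\mathcal E=\Big\{\sup_t|\mathbf M(t+1)-\mathbf M(t)|<\infty\Big\}$$
be the event that the run has bounded increments.

**Lemma 3.5.** (Proof in Appendix A.3)

1. *For large $R$, trajectories that start in $\Omega_R$ stay there for all time.*
2. *Let $r\ge0$ and $\sum\eta_t^2\tau_t^{2r}<\infty$. Almost surely on $\mathcal E$, the run stays in some $\Omega_R$, and for each $\delta>0$ it has a tail that is a $\delta$-orbit.*
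3. *Let $\eta_t\le1/t$. Then that sum is finite for every $r$, and $\mathcal E$ always holds. Moreover, fix a large $R$, a point $x\in\Omega_{R/2}$ with finite weights, and $\delta>0$. The run started from $x$ at step $t_0$ is a $\delta$-orbit in $\Omega_R$ with probability tending to one as $t_0\to\infty$.*

The comparison of runs with trajectories follows the ODE method (Benaïm 1996; Kushner and Yin 2003). Lemma 3.4 adapts Łojasiewicz's length argument, in the square-root coordinates familiar from population genetics (Akin 1979). Absil and Kurdyka (2006) used that argument to identify the stable points of analytic gradient flows. Tadić (2015) and Dereich and Kassing (2021) gave stochastic versions for bounded iterates. The condition on $\sum\eta_t^2\tau_t^{2r}$ is Tadić's.

### 3.4 The convergence theorem

**Theorem 3.6.** (Proof in Appendix A.4)

**(a)** *The ML-ODE solves the SpikeLDA problem. Every trajectory converges to a feasible rest point, and the stable rest points are exactly the local maxima.*

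**(b)** *For every Robbins–Monro schedule, almost surely on $\mathcal E$, the values $F(x_t)$ converge and $x_t$ converges to a compact connected set of feasible rest points. This set is a single point if $\sum\eta_t^2\tau_t^{2r}<\infty$ for some $r>1$.*

**(c)** *If $\eta_t\le1/t$, the stochastic rule solves the SpikeLDA problem. From any initial weights it converges almost surely to a feasible rest point, and the rest points stable for the rule are exactly the local maxima.*

The idea is as follows. By Lemma 3.4, a path that comes close to $x^*$ can leave only by climbing above the level $\Psi(x^*)$. It cannot do so if $x^*$ is one of its cluster points, which gives convergence. It also cannot do so if $x^*$ is a local maximum, which gives stability.

**Remark 1: Degeneracy.** Rest points and maxima need not be isolated, and they may lie on the boundary. The initial weights need not be feasible.

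**Remark 2: Boundedness.** The theorem of Kushner and Yin gives convergence to a connected set of rest points when the weights are bounded. Bounded weights have bounded increments, so part (b) contains that conclusion. It also covers weights that tend to $-\infty$, which turns out to be the relevant case.

## 4 Counterexamples

The first result shows that limits have to be taken in $\Omega$.

**Proposition 4.1.** (Proof in Appendix B.1) *Suppose $K\ge2$ and $\pi$ is not the product of its marginals. Then every local maximum has some $\phi_{zw}=0$. For a nonempty open set of initial weights, the trajectory $\mathbf M(s)$ has no finite limit.*

In particular, a run with bounded weights cannot converge to a local maximum on such a corpus. The second result shows that the stochastic claim needs more than the Robbins–Monro condition, even with limits in $\Omega$.

**Proposition 4.2.** (Proof in Appendix B.2) *Let $K=V=D=2$, $\lambda=(2,2)$, $N_d=1$ and $\pi(1,1)=\pi(2,2)=1/2$. Let the initial weights have a density, for example a Gaussian one. There is a deterministic Robbins–Monro schedule for which, almost surely, $x_t$ converges neither to a point nor to a connected set of rest points.*

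## 5 Conclusions and Future work

One Lyapunov inequality gives convergence and stability for both the ML-ODE and the stochastic rule of SpikeLDA. The stochastic claim is false for unrestricted Robbins–Monro schedules, and we have not determined all the schedules for which it holds. In particular, we do not know whether $\mathcal E$ is almost sure for $\eta_t=t^{-\gamma}$ with $1/2<\gamma<1$, or whether the limit set in part (b) is always a single point.

## References

Ablin, P.; Vary, S.; Gao, B.; and Absil, P.-A. 2023. Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints. arXiv:2303.16510.

Absil, P.-A., and Kurdyka, K. 2006. On the stable equilibrium points of gradient systems. *Systems & Control Letters* 55(7):573–577.

Akin, E. 1979. *The Geometry of Population Genetics*. Springer.

Benaïm, M. 1996. A dynamical system approach to stochastic approximations. *SIAM Journal on Control and Optimization* 34(2):437–472.

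Blei, D.; Ng, A.; and Jordan, M. 2003. Latent Dirichlet allocation. *JMLR* 3:993–1022.

Dereich, S., and Kassing, S. 2021. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.

Fletcher, R. 1970. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*. North-Holland.

Kushner, H., and Yin, G. 2003. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.

Łojasiewicz, S. 1965. *Ensembles semi-analytiques*. IHÉS.

Nessler, B.; Pfeiffer, M.; Buesing, L.; and Maass, W. 2013. Bayesian computation emerges in generic cortical microcircuits through spike-timing-dependent plasticity. *PLoS Computational Biology* 9(4):e1003037.

Shub, M. 1987. *Global Stability of Dynamical Systems*. Springer.

Tadić, V. B. 2015. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Processes and their Applications* 125. arXiv:0907.1020.

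Xiao, N.; Liu, X.; and Toh, K.-C. 2022. Dissolving constraints for Riemannian optimization. arXiv:2203.10319.

Xiao, Z.; Chen, J.; and Zhu, J. 2018. Towards training probabilistic topic models on neuromorphic multi-chip systems. In *AAAI*. arXiv:1804.03578.

## Appendix A: Proofs of the convergence results

### A.1 Proof of Lemma 3.2

All $\partial_iF$ are positive on $\Omega$, and hence so is every $m_B$. By compactness, $m_B/k_B\ge\mu>0$ on $\Omega_R$. Since $|\bar x-x|=O(|\zeta|)$, the chain rule gives
$$\partial_i[F(\bar x)]=\frac{k_Bg_i(\bar x)}{1+\zeta_B}=k_Bg_i(x)+O(|\zeta|).$$
Put $W=\sum_ik_Bx_ig_i^2$, so that $|v|^2\le CW$. By (5),
$$Q\ge W-C|\zeta|\sqrt W+2A\mu|\zeta|^2,$$
with $C$ independent of $A$. For large $A$, this gives $Q\ge(W+|\zeta|^2)/2$. Finally, $\partial_i\Psi=k_Bg_i+O(|\zeta|)$, so the left side of (6) is $O(W+|\zeta|^2)$. ∎

### A.2 Proof of Lemma 3.4

The function $u\mapsto\Psi(u_1^2,u_2^2,\dots)$ is analytic near $u^*=\sqrt{x^*}$. Its squared gradient at $u=\sqrt x$ is $4\sum_ix_i(\partial_i\Psi)^2$. The Łojasiewicz inequality and (6) therefore give
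$$|\Psi(x)-\Psi(x^*)|^\rho\le C\sqrt{Q(x)}\tag{8}$$
for $x\in\Omega_R$ near $x^*$, where we may take $1/r<\rho<1$. This proves part 1.

For part 2, shrink $\varepsilon$ so that (8) holds within distance $\varepsilon$ of $x^*$, and let $\delta<\varepsilon$. Suppose the orbit first reaches distance $\varepsilon$ at time $b$. For $s_0\le s\le b$, put $I(s)=\int_s^bQ$. By (7) and the hypothesis at time $b$,
$$I(s)\le|\Psi(x^*)-\Psi(x(s))|+2\delta s^{-r}.$$
Thus $I(s_0)\le C\delta$. By (8), also $I^\rho\le C\sqrt Q+2h$, where $h(s)=(\delta s^{-r})^\rho$.

At each time $s<b$, either $\sqrt Q\le h$, or else $0<I^\rho\le C\sqrt Q$ and so $\sqrt Q\le CQI^{-\rho}$. Since $I'=-Q$ and $r\rho>1$,
$$\int_{s_0}^b\sqrt Q\le\int_1^\infty h+C\,I(s_0)^{1-\rho}\le C(\delta^\rho+\delta^{1-\rho}).$$
Now apply (7) to the coordinates and use $|v|\le C\sqrt Q$:
$$\varepsilon-\delta\le|x(b)-x(s_0)|\le C(\delta+\delta^\rho+\delta^{1-\rho}).$$
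The constant does not depend on $\delta$ or on the orbit, so this is impossible for small $\delta$. ∎

### A.3 Proof of Lemma 3.5

**Confinement.** Put $\hat v_i=x_i\hat g_i=(\xi_i-x_i\xi_B)/k_B$. Its conditional mean is $v_i$, and $\hat v_i\le0$ when $x_i\ge1$. With $\theta^0_{dz}=(\lambda_z-1)/(N_d+\kappa)$, we also have
$$
\begin{aligned}
\hat v_{dz}&\ge\mathbb I(d=d_t)(\kappa^{-1}+N_d^{-1})(\theta^0_{dz}-\theta_{dz}),\\
\textstyle\sum_w\hat v_{zw}&=\mathbb I(z=z_t)\big(1-\textstyle\sum_w\phi_{zw}\big),\\
\textstyle\sum_z\hat v_{zw}&\ge\mathbb I(w=w_t)-\textstyle\sum_z\phi_{zw}.
\end{aligned}\tag{9}
$$
Taking means proves part 1 whenever $1/R$ is below all $\theta^0_{dz}$ and all $\pi(w)$.

For a run, $x_{t+1,i}=x_{t,i}e^{\eta_t\hat g_i}\ge x_{t,i}+\eta_t\hat v_i$. Let $t_0$ be large, so that all later step sizes are small. By (9), from then on $\theta_{dz}$ never falls below the smaller of $\theta^0_{dz}$ and its value at $t_0$. The same holds for row sums, with $1$ in place of $\theta^0_{dz}$.

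For a column sum $c_t=\sum_z\phi_{zw}(t)$, put $S_t=\sum_{j\ge t}\eta_j(\mathbb I(w_j=w)-\pi(w))$. This series converges almost surely, so $S_t\to0$. By (9),
$$c_{t+1}+S_{t+1}\ge(1-\eta_t)(c_t+S_t)+\eta_t(\pi(w)+S_t).$$
Hence $\liminf c_t\ge\pi(w)$, and $c_t\ge\min(c_{t_0},\pi(w))-2\sup_{j\ge t_0}|S_j|$ for $t\ge t_0$.

If the increments are at most $J$, no coordinate exceeds the larger of $e^J$ and its initial value. So almost surely on $\mathcal E$, the run stays in some $\Omega_R$.

Now let $\eta_t\le1/t$. Then $\tau_t\le2+\log t$, so $\sum\eta_t^2\tau_t^{2r}<\infty$. A weight $M^\alpha_{zw}$ falls by at most $1/t$ at step $t$. For any starting step $t_0$, it follows that
$$\eta_t/\phi_{zw}(t)\le e/(t_0\,\phi_{zw}(t_0)).$$
The increments of $\mathbf M^\beta$ are $O(\eta_t)$, since $\theta$ is bounded below. Thus $\mathcal E$ always holds. For a fixed start in $\Omega_{R/2}$ and large $t_0$, we may take $J=1$. The bounds above then keep the run in $\Omega_R$ with probability tending to one.

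**Errors.** Fix $R$, $J$ and a function $f$ from Definition 3.3. Countably many choices suffice. When $x_t\in\Omega_R$, put
$$X_t=\nabla f(x_t)\cdot(\hat v-v),\qquad Y_t=1+\sum_ix_{t,i}\hat g_i^2,$$
and otherwise set both to zero. The $X_t$ are bounded martingale differences. Although $\hat g_i$ is unbounded, we have $x_i\hat g_i^2\le C(1+\xi_i/x_i)$. So (3) gives $\mathbb EY_t\le C$.

On a run in $\Omega_R$ with increments at most $J$,
$$x_{t+1}-x_t=\eta_t\hat v+O(\eta_t^2Y_t),\qquad |x_{t+1}-x_t|\le e^J\eta_t|\hat v|=O(\eta_t).$$
By Taylor's formula, the signed error in (7) over $[\tau_t,\tau_{t+1}]$ is $\epsilon_t=\eta_tX_t+O(\eta_t^2Y_t)$.

The variance of $\sum_{t\ge n}\tau_t^r\eta_tX_t$ and the mean of $\sum_{t\ge n}\tau_t^r\eta_t^2Y_t$ are both at most $C\sum_{t\ge n}\eta_t^2\tau_t^{2r}$, which tends to zero. So both series converge almost surely, and on the runs considered
$$Z_n:=\sup_{n\le k\le l}\Big|\sum_{t=k}^l\tau_t^r\epsilon_t\Big|\longrightarrow0 .$$
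In part 3, the same bounds with Doob's and Markov's inequalities give $Z_{t_0}\to0$ in probability.

Summation by parts gives $|\sum_{t=k}^l\epsilon_t|\le Z_n\tau_k^{-r}$ for $n\le k\le l$. An interval $[a,b]$ also contains at most two incomplete steps. Each contributes $O(\eta_t)=o(a^{-r})$, because $\eta_t\tau_{t+1}^r\to0$. This proves (7) in parts 2 and 3. ∎

### A.4 Proof of Theorem 3.6

**Convergence.** By Lemma 3.5, it suffices to consider a path in $\Omega_R$ that has a $\delta$-orbit as a tail for every $\delta>0$.

Take $f=\Psi$ in (7). Since $\Psi$ is bounded and $Q\ge0$, we get $\int^\infty Q<\infty$. Hence $\Psi(x(s))$ has a limit $\Psi_\infty$, and $\Psi(x(s))\le\Psi_\infty+\delta s^{-r}$ on such a tail.

Next take $f=|v|^2$. Both $f$ and $|\nabla f\cdot v|$ are at most $C|v|^2\le CQ$. So $f(x(s))$ is integrable and converges, and its limit must be zero. All cluster points are therefore rest points, and they are feasible by (6). They form a compact connected set, since the path is bounded and continuous. As $F=\Psi$ on this set, $F$ converges too. For a run, the sequence $x_t$ has the same cluster points, since its steps tend to zero.

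If $r>1$, let $x^*$ be a cluster point, so that $\Psi(x^*)=\Psi_\infty$. Given $\varepsilon$, apply Lemma 3.4 to a late tail that starts within $\delta$ of $x^*$. That tail stays within $\varepsilon$ of $x^*$. Hence the path converges to $x^*$.

For the two stability statements, fix $r>1$ and a large $R$ such that $\Omega_{R/2}$ contains a neighborhood of the point $x^*$ in question.

**Local maxima are stable.** A local maximum $x^*$ of the problem is a local maximum of $\Psi$, because $\Psi(x)\le F(\bar x)$ and $\Psi(x^*)=F(x^*)$. Following the trajectory from $x^*$ shows that $Q(x^*)=0$, so $x^*$ is a rest point. For small $\varepsilon$, the hypothesis on $\Psi$ in Lemma 3.4 holds automatically. That lemma and parts 1 and 3 of Lemma 3.5 give stability in (a) and (c).

**Stable points are local maxima.** Let $x^*$ be stable in either sense. Choose a closed neighborhood $U\subset\Omega_{R/2}$ on which part 1 of Lemma 3.4 holds, and take $U'$ from Definition 2.1. Let $x\in U'$ be feasible with finite weights, and let $\delta>0$.

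Some $\delta$-orbit from $x$ stays in $U$ and converges to a rest point. In (a) it is the trajectory. In (c), a run started late has these properties with positive probability. The limit has $\Psi=\Psi(x^*)$, so
$$F(x)=\Psi(x)\le\Psi(x^*)+\delta=F(x^*)+\delta .$$
Let $\delta\to0$. Points with finite weights are dense in the feasible set, so $x^*$ is a local maximum. ∎

## Appendix B: Proofs of the counterexamples

### B.1 Proof of Proposition 4.1

Suppose a local maximum has all coordinates positive. It is a rest point, so $\partial_iF=m_B$ for all $i\in B$. Write $p_{wd}=\sum_z\phi_{zw}\theta_{dz}$, $\nu_d=\pi(d)/N_d$ and $u_{dz}=\theta_{dz}/(\lambda_z-1)$.

For topics $y,z$, sum $\pi(w,d)\phi_{zw}\theta_{dy}/p_{wd}$ over $w$ and $d$ in both orders. This gives
$$m_y=\sum_d\theta_{dy}(m_d-\nu_d/u_{dz}).$$
Comparing with the case $z=y$ yields $\sum_d\nu_d(u_{dy}/u_{dz}-1)=0$. Adding the same equation with $y$ and $z$ exchanged, we get
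$$\sum_d\nu_d\frac{(u_{dy}-u_{dz})^2}{u_{dy}u_{dz}}=0 .$$
Hence $\theta_{dz}=\theta_z:=(\lambda_z-1)/\kappa$ for every $d$. The equations for $\phi$ now give $p_{wd}=\pi(w)$, and those for $\theta$ give
$$\sum_w\pi(d\mid w)(\phi_{1w}-\phi_{2w})=0\quad\text{for all }d.\tag{10}$$

Take a small vector $h$ with $\sum_wh_w=0$. Add $h/\theta_1$ to $\phi_{1\cdot}$ and subtract $h/\theta_2$ from $\phi_{2\cdot}$. This preserves feasibility and $F$, so the new point is also a local maximum and satisfies (10). Thus $\sum_w\pi(d\mid w)h_w=0$ for all such $h$. Then $\pi(d\mid w)$ does not depend on $w$, a contradiction.

A global maximum exists, since the feasible superlevel sets of $F$ are compact. By Theorem 3.6(a) and Lemma 3.4, all trajectories starting near it converge to global maxima. Along each of them some weight tends to $-\infty$. ∎

### B.2 Proof of Proposition 4.2

**Rest points.** Let $q_d$ be the probability that token $(d,d)$ receives topic 2, and put $S=q_1+q_2$. At a rest point, $x_i=\mathbb E\xi_i/\mathbb E\xi_B$. So $0<S<2$ and
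$$\phi_{1d}=\frac{1-q_d}{2-S},\quad\phi_{2d}=\frac{q_d}S,\quad\theta_{d1}=\frac{2-q_d}3,\quad\theta_{d2}=\frac{1+q_d}3 .$$
The relation $q_d\phi_{1d}\theta_{d1}=(1-q_d)\phi_{2d}\theta_{d2}$ becomes $q_d(1-q_d)(3S-2-2q_d)=0$. Its admissible solutions are $q=(0,1)$, $(1,0)$ and $(\frac12,\frac12)$. Call these rest points $x^+$, $x^-$ and $x^0$.

The feasible points with $\phi_{11}=\phi_{22}=a$ and $\theta_{11}=\theta_{22}=b$ form an invariant set. On it,
$$\dot a=\frac{p-a}2,\qquad\dot b=\frac{p+1-3b}4,\qquad p=\frac{ab}{ab+(1-a)(1-b)} .$$
The Jacobian at $x^0$ has determinant $-1/8$, so it has a positive eigenvalue. By the center-stable manifold theorem (Shub 1987), the points attracted to a rest point with such an eigenvalue form a null set. By Theorem 3.6(a), almost every trajectory therefore converges to $x^+$ or $x^-$.

**Escape.** Use the maximum norm, and let $n$ be large. Start from finite weights within $n^{-2}$ of $x^\pm$, and take steps $2/t$ for $t=n,n+1,\dots$. We claim that the run leaves the ball of radius $1/10$ about that point with probability at least $1/100$.

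By symmetry, consider $x^+$, where $\phi_{12}=\phi_{21}=0$. Put $y=n\max(\phi_{12}(n),\phi_{21}(n))\le1/n$, and call a spike *wrong* if $z_t\ne w_t$. By Kolmogorov's inequality, with probability $1-O(1/n)$,
$$\Big|\sum_{j=n}^{t-1}\frac2j\,\mathbb I(w_j=w)-\log\frac tn\Big|\le\log2\quad\text{for all }t\ge n,\ w=1,2.\tag{11}$$
As long as these bounds hold and no wrong spike has occurred, $\max(\phi_{12},\phi_{21})$ lies in $[y/(2t),2y/t]$. Inside the ball, the next spike is then wrong with conditional probability at least $y/(20t)$.

Let $L=\lfloor e^{1/(2y)}\rfloor$. The probability that the bounds hold and the run stays in the ball without a wrong spike through step $L$ is at most
$$\exp\Big(-\frac y{20}\sum_{t=n}^L\frac1t\Big)\le e^{-1/80}.$$

Suppose instead that (11) holds and the first wrong spike occurs at $t\le L$. The function $\log\phi+2/(t\phi)$ decreases on $(0,2/t]$, so the potentiated weight becomes at least
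$$\log\frac{2y}t+\frac1y-\frac2t\ \ge\ \log(2y)+\frac1{2y}-1>0 .$$
The corresponding $\phi_{zw}$ exceeds $1$, and the run has left the ball. Since $1-e^{-1/80}>1/100$, the claim follows.

**The schedule.** Choose large integers $n_j$ with $\sum1/n_j<\infty$. We build the schedule in rounds $j=1,2,\dots$. After finitely many steps the weights still have a density, because each possible update acts on each coordinate by a nonconstant analytic function.

Round $j$ begins with $N$ steps of size $T/N$. For fixed $T$, as $N\to\infty$, their result converges in probability to the ML-ODE flow after time $T$. This is the usual Euler estimate from Gronwall's and Doob's inequalities, since a trajectory has bounded weights on bounded time intervals. We can therefore choose $T\ge1$, and then $N\ge2^jT^2$, so that the state ends within $n_j^{-2}$ of $x^+$ or $x^-$ with probability at least $1-2^{-j}$.

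The round continues with steps $2/n_j,\ 2/(n_j+1),\dots$. By the claim and monotone convergence, finitely many of them give a conditional escape probability of at least $1/200$, except on a further event of probability at most $2^{-j}$.

The resulting schedule is deterministic and satisfies the Robbins–Monro condition. By the Borel–Cantelli lemma and its conditional form, almost surely there are infinitely many rounds in which the run comes within $n_j^{-2}$ of $x^\pm$ and then moves to distance at least $1/10$ from it. So the run does not converge to a point. Every connected set of rest points is a single point here, which completes the proof. ∎
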